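\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bj}{\mathbf{j}}

\begin{document}

\title{Going Below the FedKL Heterogeneity Level: Tight Lower Bounds for Federated Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees of global optimality in heterogeneous Federated Reinforcement Learning (FRL) usually stop at an error floor. In this paper, we determine the cost of going below the floor when heterogeneity is measured by the Frobenius-norm level that Xie and Song introduced with FedKL. If this level is at most $b$ at every policy, one agent can come within $O(b/(1-\gamma))$ of the optimal global return on its own. We consider reducing the error by a further factor $\lambda$. A server that reads the entire environments of randomly drawn agents needs $\Omega(\lambda^4)$ agents. With fewer, it needs $\exp(\Omega(\lambda^2))$ federated averages of worst-case precision $\Theta(1/\lambda)$, whatever local training is used, and any inverse-polynomial precision still leaves the exponents at $4-o(1)$ and $2-o(1)$. Under the Gap Exponential Time Hypothesis, time $\exp(\Omega(\lambda^2))$ is needed even for two fully known environments. One algorithm matches all three lower bounds. It trains a single agent inside convex trust regions centered at random policies, and asks the other agents only for the returns of the centers. Neither the number of agents nor the number of averages it uses depends on the number of states, the number of actions or the discount factor.
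\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{ederated} Reinforcement Learning (FRL) seeks one policy that performs well on average over the environments of many agents. When the environments differ, the average return is in general no longer the return of a single Markov Decision Process (MDP), and maximizing it is NP-hard \cite{steimle}. Useful guarantees therefore need a measure of how much the agents differ.

Xie and Song \cite{fedkl} proposed such a measure together with the FedKL algorithm. Their \emph{level of heterogeneity} is the Frobenius norm of a matrix that compares the advantage function of one agent with the visitation-weighted average over all agents. They showed that a local objective with a total variation (TV) penalty depending on this level gives a non-decreasing global return. They also formulated a learnability condition, which requires the level to be smaller than the norm of the local advantage matrix. Their analysis does not bound the distance to the optimal return.

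Other analyses give either stationarity or optimality up to a floor. QAvg and PAvg \cite{jin} have errors that grow with the differences between environments. Momentum methods \cite{wang} reach stationary points under arbitrary heterogeneity. The bounds for federated approximate policy iteration \cite{selection} contain terms proportional to distances between transition kernels. Federated softmax policy gradient \cite{labbi} has global convergence rates for accuracies above a floor set by the kernels and rewards. To our knowledge, the cost of arbitrarily accurate global optimization has not been bounded, from either side, in terms of the FedKL level.

In this paper, we ask how much any algorithm can achieve from a bound $b$ on that level. The natural floor is of order $b/(1-\gamma)$, and our target is an error smaller by a factor $\lambda$. Our contributions are the following.
\begin{itemize}
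\item We construct federations on which every algorithm needs either $\Omega(\lambda^4)$ sampled agents or $\exp(\Omega(\lambda^2))$ approximate averages. The agents differ only in their dynamics, and they satisfy the learnability condition of \cite{fedkl} at every policy.
\item Under the Gap Exponential Time Hypothesis (Gap-ETH), we show that time $\exp(\Omega(\lambda^2))$ is needed with two agents and unrestricted communication.
\item We give an algorithm that attains each of these bounds, for all state spaces, action spaces and discount factors. The floor can thus be removed entirely, and the lower bounds cannot be raised.
\end{itemize}

Several ingredients come from earlier work. The first construction adapts the statistical query lower bounds for planted constraint problems and tensor PCA \cite{fpv,dudeja}. The second uses the bilinear form for Max-Cut of Alon and Naor \cite{alon}. What has to be added is a realization by MDPs whose level is small at every policy. For the algorithm, we interpolate between occupancy measures, as in \cite{zhang}. Combining this with the usual sparsification argument \cite{barman} would give $(|\cS||\cA|)^{O(\lambda^2)}$ candidate policies, where $\cS$ and $\cA$ are the state and action spaces. We remove the dependence on $\cS$ and $\cA$ through a new comparison inequality and a random covering, in the spirit of random separation \cite{cai}.

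\section{Preliminaries}

\subsection{Federated Reinforcement Learning}
A \emph{federation} is a finite family of finite MDPs $\cM_n=(\cS,\cA,\mu_n,P_n,\mathcal R_n,\gamma)$ with weights $q_n>0$ that sum to one. Policies are stationary and may be stochastic. We write $\pi_s=\pi(\cdot|s)$ and $H=1/(1-\gamma)$, and $\|\cdot\|$ denotes the Euclidean norm. Agent $n$ has expected discounted return $\eta_n(\pi)$, advantage function $A_n^\pi$, and visitation frequency $\rho_n^\pi(s)=\sum_{t\ge0}\gamma^t\Pr(s_t=s)$, so that $\sum_s\rho_n^\pi(s)=H$. As in \cite{fedkl}, we assume $\rho_n^\pi(s)>0$ for all $n$, $\pi$ and $s$. The global objective and its optimum are
\[
\eta(\pi)=\sum_n q_n\eta_n(\pi),\qquad \eta^*=\max_\pi\eta(\pi).
\]

We use two standard facts. The first is the performance difference identity \cite{kakade},
\begin{equation}\label{eq:pdl}
\eta_n(\pi')-\eta_n(\pi)=\sum_s\rho_n^{\pi'}(s)\,\langle\pi'_s-\pi_s,A_n^\pi(s,\cdot)\rangle .
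\end{equation}
The second \cite{altman} is that the occupancy measures $d(s,a)=\rho_n^\pi(s)\pi(a|s)$ fill the polytope
\[
\mathcal D_n=\Big\{d\ge0:\ \sum_a d(s,a)=\mu_n(s)+\gamma\sum_{s',a'}P_n(s|s',a')d(s',a')\ \text{ for all }s\Big\}.
\]
The policy is recovered by normalizing the rows $d_s=d(s,\cdot)$, and $\eta_n$ is linear in $d$.

\subsection{Level of Heterogeneity}
The level of agent $n$ at policy $\pi$ \cite[Definition 1]{fedkl} is $\|\bB_n^\pi\|_F$, where
\[
\bB_n^\pi(s,a)=\sum_m q_m\frac{\rho_m^\pi(s)}{\rho_n^\pi(s)}A_m^\pi(s,a)-A_n^\pi(s,a).
\]
Advantages have mean zero under $\pi$, and hence
\begin{equation}\label{eq:centered}
\langle\pi_s,\bB_n^\pi(s,\cdot)\rangle=0\quad\text{for all }s.
\end{equation}
The learnability condition of \cite[Corollary 1]{fedkl} reads
\begin{equation}\label{eq:learn}
\|\bB_n^\pi\|_F<\|A_n^\pi\|_F .
\end{equation}

\begin{defn}
Let $b>0$. Agent $n$ is \emph{$b$-bounded} if $\|\bB_n^\pi\|_F\le b$ for every $\pi$. A federation is $b$-bounded if all its agents are. For $\lambda\ge1$, a policy $\pi$ is \emph{$\lambda$-accurate} if $\eta^*-\eta(\pi)\le bH/\lambda$.
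\end{defn}

\subsection{Resources of a Federated Algorithm}
We allow the server two ways of learning about the federation. The second is the statistical query model \cite{kearns}.

\begin{defn}
A \emph{$(K,T,\tau)$-algorithm} knows $\cS$, $\cA$, $\gamma$ and $b$. It may use randomness and unlimited computation, and it makes the following requests adaptively before it outputs a policy.
\begin{enumerate}
\item At most $K$ times, it draws an agent independently according to $(q_n)$ and reads that agent's entire MDP.
\item At most $T$ times, it specifies a function $\phi$ from MDPs to $[-1,1]$ and receives a number within $\tau$ of $\sum_nq_n\phi(\cM_n)$.
\end{enumerate}
Any answer within $\tau$ is \emph{admissible}. Guarantees must hold for all admissible answers.
\end{defn}

The function $\phi$ may contain any amount of local training. Consider a round of FedAvg, FedProx, or FedKL with adaptive coefficients, run with tabular policies, exact local computations and full participation. Each upload is a function of the agent's MDP and of the earlier broadcasts. Such a round therefore consists of $|\cS||\cA|$ averages.

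\section{The Heterogeneity Level and the Limits it Imposes}
We first locate the floor by comparing the global and local objectives. We then bound from below the resources needed to pass it.

\subsection{Comparison of the Global and Local Objectives}
For nonnegative vectors $x$ and $z$, let
\[
\Phi(x,z)=\|x\|\,\|z\|-\langle x,z\rangle .
\]
This function is convex and positively homogeneous in each argument, and $0\le\Phi(x,z)\le\frac12\|x-z\|^2$. For probability vectors it follows that $\Phi\le D_{TV}^2\le\min\{1,\frac12D_{KL}\}$.

\begin{thm}\label{thm:compare}
If agent $n$ is $b$-bounded, then for all policies $\pi$ and $\pi'$,
\begin{equation}\label{eq:compare}
\Big|\big[\eta(\pi')-\eta(\pi)\big]-\big[\eta_n(\pi')-\eta_n(\pi)\big]\Big|
\le\frac{9b}{4}\sqrt{\sum_s\rho_n^\pi(s)\,\rho_n^{\pi'}(s)\,\Phi(\pi_s,\pi'_s)}\le\frac{9bH}{4}.
\end{equation}
\end{thm}

Appendix \ref{app:compare} contains the proof. The inequality concerns returns, whereas \cite[Theorem 1]{fedkl} concerns policy advantages. Its main feature is the product of two visitation frequencies: a disagreement between $\pi$ and $\pi'$ is expensive only at states that \emph{both} visit often. Taking $\pi$ optimal for $\eta_n$ and $\pi'$ optimal for $\eta$ shows that an agent working alone loses at most $9bH/4$. This is the floor.

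\begin{rem}
The exact form of FedKL \cite[Algorithm 1]{fedkl} need not reach the floor. By \cite[Appendix C]{fedkl}, its local objective is at most
\[
\sum_m q_m\sum_s\rho_m^\pi(s)\Big[\langle\pi'_s-\pi_s,A_m^\pi(s,\cdot)\rangle-4\gamma H^2\epsilon_mD_{TV}(\pi_s,\pi'_s)\Big],
\]
where $\epsilon_m=\max_{s,a}|A_m^\pi(s,a)|$. The inner product is at most $2\epsilon_mD_{TV}(\pi_s,\pi'_s)$. For $\gamma\ge2-\sqrt3$ the sum is therefore nonpositive, and keeping the current policy maximizes every local objective. The lower bounds below do not depend on this choice of coefficients.
\end{rem}

\subsection{Number of Agents and Averages}
Our main lower bound needs no complexity assumption.

\begin{thm}\label{thm:lower}
Let $\gamma\in[\frac12,1)$, $b\in(0,1]$ and $\tau>0$, and let $D\ge1$ and $k\ge2$ be integers. Suppose that
\begin{equation}\label{eq:budget}
\ln(T+2)+\frac{4K}{k}+3\ \le\ p:=\frac k8\min\{1,\tau\sqrt k\}^{2/D}.
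\end{equation}
For every $(K,T,\tau)$-algorithm, there are a $b$-bounded federation with $Dk+3$ states and two actions, and admissible answers, such that the output $\hat\pi$ satisfies
\[
\eta^*-\eta(\hat\pi)>\frac{bH}{32^{D+1}\sqrt k}
\]
with probability at least $3/4$. The agents share their initial state and a reward function with values in $[-1,1]$. Condition \eqref{eq:learn} holds for every agent and every policy.
\end{thm}

The construction is in Appendix \ref{app:lower}. Each agent carries one parity of $D$ optimal actions, and that parity is correct with probability $\frac12+\frac1{2\sqrt k}$. An agent therefore reveals only $O(1/k)$ bits about an optimal policy of at least $k$ bits. An average is close to its uninformative value for all but an exponentially small fraction of the possible optimal policies.

\begin{cor}\label{cor:lower}
Let $\gamma\in[\frac12,1)$ and $b\in(0,1]$. Suppose that a $(K,T,\tau)$-algorithm outputs a $\lambda$-accurate policy with probability at least $1/2$ on every $b$-bounded federation. The following hold as $\lambda\to\infty$, uniformly in $\gamma$ and $b$.
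\begin{enumerate}
\item If $\tau=1/(18\lambda)$, then $K=\Omega(\lambda^4)$ or $T\ge\exp(\Omega(\lambda^2))$. In particular, $T=0$ forces $K=\Omega(\lambda^4)$.
\item If $\tau=\lambda^{-C}$ for a fixed $C>0$, then $K\ge\lambda^{4-o(1)}$ or $T\ge\exp(\lambda^{2-o(1)})$.
\end{enumerate}
\end{cor}

The parameters are chosen in Appendix \ref{app:corlower}.

\begin{rem}
These federations have at most $\lambda^2$ states. The bounds on $T$ are therefore also bounds on the number of communication rounds with policy-sized uploads. Moreover, $\|A_n^\pi\|_F\ge\sqrt2$ in the construction, however small $b$ is. Strengthening \eqref{eq:learn} by any fixed factor does not avoid the lower bounds.
\end{rem}

\subsection{Running Time}
The bound on $T$ relies on worst-case errors in the averages. If the server knows all environments exactly, a computational obstacle of the same size remains. We use the randomized Gap-ETH of Dinur and of Manurangsi and Raghavendra, in the form of \cite[Conjecture 2.5]{gapeth}. It asserts that there are constants $\delta,\xi>0$ with the following property. Given a 3-CNF formula with $n_0$ variables and $m_0=O(n_0)$ clauses, no algorithm running in time $O(2^{\delta n_0})$ can distinguish, with probability at least $2/3$, a satisfiable formula from one in which every assignment satisfies fewer than $(1-\xi)m_0$ clauses.

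\begin{thm}\label{thm:time}
Assume Gap-ETH and fix a rational $\gamma\in[\frac12,1)$. There is $c>0$ such that no randomized algorithm, given $\lambda$ and a $1$-bounded federation, finds a $\lambda$-accurate policy with probability at least $2/3$ in time $2^{c\lambda^2}$ times a polynomial in the input length. This holds for two equally weighted agents that have two actions, differ only in their dynamics, and satisfy \eqref{eq:learn} at every policy.
\end{thm}

See Appendix \ref{app:time} for the reduction.

\section{The Matching Algorithm: Random Anchors}
The hard federations above have $O(\lambda^2)$ states, so one might expect larger state spaces or longer horizons to cost more. We now show that they do not. The algorithm selects one \emph{lead agent} $n$ and has three components.

\subsection{Trust Region}
For a policy $z$, called an \emph{anchor}, and a parameter $k\ge1$, define
\[
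\mathcal C(z)=\big\{\pi:\ \rho_n^\pi(s)\,\Phi(\pi_s,z_s)\le H/k\ \text{ for all }s\big\}.
\]
This compact set contains $z$. Write $f=\eta-\eta_n$. Since $\sum_s\rho_n^z(s)=H$, Theorem \ref{thm:compare} gives
\begin{equation}\label{eq:flat}
|f(\pi)-f(z)|\le\frac{9bH}{4\sqrt k}\qquad\text{for all }\pi\in\mathcal C(z).
\end{equation}
Inside $\mathcal C(z)$, the lead agent thus knows the global objective up to one additive constant and a small error. In occupancy coordinates the constraints are
\begin{equation}\label{eq:socp}
\|z_s\|\,\|d_s\|\le\langle z_s,d_s\rangle+H/k,\qquad d\in\mathcal D_n,
\end{equation}
so maximizing $\eta_n$ over $\mathcal C(z)$ is a second-order cone program.

\subsection{Distribution of the Anchors}
Let $u$ be the uniform distribution on $\cA$. For an integer $\ell\ge1$, put
\[
Y_\ell=\big\{y\in\mathbb Z_{\ge0}^{\cA}:\ \|y\|_1\le\ell^2/|\cA|\big\},\qquad
z(\ell,y)=\frac{y+\ell u}{\|y\|_1+\ell}.
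\]
A \emph{random anchor} is generated independently at each state $s$. We draw $\ell\in\{1,\dots,\lceil k\rceil\}$ with probability proportional to $2^{-\ell}$, draw $y$ uniformly from $Y_\ell$, and set $z_s=z(\ell,y)$. No information about the environments is used.

\begin{lem}\label{lem:anchor}
For every fixed policy $\pi$, a random anchor $z$ satisfies $\Pr(\pi\in\mathcal C(z))\ge e^{-6k}$.
\end{lem}

We prove the lemma in Appendix \ref{app:anchor}. At each state, the logarithm of the probability of meeting the constraint is at least $-6k\rho_n^\pi(s)/H$. These terms sum to $-6k$, however many states there are.

\subsection{Selection of the Output}
Algorithm \ref{alg} trains the lead agent around many anchors and uses the other agents to determine the missing constants. Here $\pi^0$ is the uniform policy.

\begin{algorithm}[H]
\caption{Local training around random anchors.}\label{alg}
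\begin{algorithmic}[1]
\REQUIRE lead agent $n$, parameter $k$, number of anchors $M$
\FOR{$i=1,\dots,M$}
\STATE Draw an independent random anchor $z^i$.
\STATE The lead agent computes $\pi^i\in\arg\max\{\eta_n(\pi):\pi\in\mathcal C(z^i)\}$.
\STATE The server obtains an estimate $\hat G_i$ of $G_i=\eta(z^i)-\eta(\pi^0)$.
\ENDFOR
\STATE Output the policy $\hat\pi=\pi^i$ with the largest score $\eta_n(\pi^i)-\eta_n(z^i)+\hat G_i$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
If the lead agent is $b$-bounded, then with probability at least $1-\exp(-Me^{-6k})$,
\[
\eta^*-\eta(\hat\pi)\le\frac{9bH}{2\sqrt k}+2\max_i|\hat G_i-G_i| .
\]
\end{thm}

\begin{cor}\label{cor:upper}
On every $b$-bounded federation, a $\lambda$-accurate policy can be found with probability at least $0.9$ in each of the following ways:
\begin{enumerate}
\item with $K=1$ and $T=\exp(O(\lambda^2))$, for any $\tau\le1/(18\lambda)$;
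\item with $K=O(\lambda^4)$ and $T=0$;
\item from $b$ and an explicit rational description of the federation, in time $\exp(O(\lambda^2))$ times a polynomial in the input length.
\end{enumerate}
All implied constants are absolute.
\end{cor}

Both statements are proved in Appendix \ref{app:upper}. The first two parts match the two alternatives in part 1 of Corollary \ref{cor:lower}, and the third matches Theorem \ref{thm:time}.

\begin{rem}
The exponent $2$ comes from the Frobenius norm. Suppose instead that $\sum_s\|\bB_n^\pi(s,\cdot)\|^\nu\le b^\nu$ for a fixed $\nu\ge2$. In \eqref{eq:derivative} below, the rows of norm at most $b/(16\lambda)$ contribute at most $bH/(8\lambda)$. The other rows have squared Frobenius norm at most $b^2(16\lambda)^{\nu-2}$. Algorithm \ref{alg} with $k=O(\lambda^\nu)$ therefore runs in time $\exp(O(\lambda^\nu))$ times a polynomial. Conversely, in Appendix \ref{app:time} we may take $r=\Theta(|E|^{-1/\nu})$, which gives the lower bound $\exp(\Omega(\lambda^\nu))$ under Gap-ETH. If only the largest entry of $\bB_n^\pi$ is bounded, then $r$ may be constant, and the problem is already hard for a constant $\lambda$.
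\end{rem}

\section{Conclusion}
We determined what a uniform bound on the FedKL heterogeneity level is worth for global optimization. Going below the floor by a factor $\lambda$ takes $\Theta(\lambda^4)$ sampled agents or $\exp(\Theta(\lambda^2))$ averages of precision $1/(18\lambda)$. Under Gap-ETH it takes time $\exp(\Theta(\lambda^2))$. These are worst-case statements for tabular policies and exactly known local models. The level must be bounded at every policy, and the constants make Algorithm \ref{alg} a proof of tightness rather than a practical method. Two questions remain open. One is whether the $o(1)$ terms at finer precision can be removed. The other is how many bits are needed when agents may send arbitrary individual messages.

\appendices

\section{Proof of Theorem \ref{thm:compare}}\label{app:compare}
\begin{proof}
Let $d,d'\in\mathcal D_n$ be the occupancy measures of $\pi$ and $\pi'$. For $t\in[0,1]$, let $\pi^{(t)}$ be the policy with occupancy measure $d^{(t)}=(1-t)d+td'$. All row sums are positive, so $\pi^{(t)}$ is smooth in $t$. Write $B_s^{(t)}$ for row $s$ of $\bB_n^{\pi^{(t)}}$, and $\rho^{(t)}$ for $\rho_n^{\pi^{(t)}}$.

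Apply \eqref{eq:pdl} to $\pi^{(t)}$ and $\pi^{(t+h)}$ for every agent, divide by $h$, and let $h\to0$. For $f=\eta-\eta_n$, this gives
\[
\frac{\mathrm d}{\mathrm dt}f(\pi^{(t)})=\sum_s\rho^{(t)}(s)\,\langle\dot\pi_s^{(t)},B_s^{(t)}\rangle .
\]
Differentiating $d_s^{(t)}=\rho^{(t)}(s)\pi_s^{(t)}$ gives $d'_s-d_s=\dot\rho^{(t)}(s)\pi_s^{(t)}+\rho^{(t)}(s)\dot\pi_s^{(t)}$. By \eqref{eq:centered}, we obtain
\begin{equation}\label{eq:derivative}
\frac{\mathrm d}{\mathrm dt}f(\pi^{(t)})=\sum_s\langle d'_s-d_s,B_s^{(t)}\rangle .
\end{equation}

Fix $s$ and $t\in(0,1)$, and abbreviate $x=d_s$, $x'=d'_s$ and $w=(1-t)x+tx'$. By \eqref{eq:centered}, $B_s^{(t)}$ is orthogonal to $w$. Hence
\[
|\langle x'-x,B_s^{(t)}\rangle|\le\|B_s^{(t)}\|\operatorname{dist}(x'-x,\mathbb Rw).
\]
The pair $(x'-x,w)$ is obtained from $(x,x')$ by a matrix of determinant $-1$, so the two pairs have the same Gram determinant. Therefore
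\[
\operatorname{dist}(x'-x,\mathbb Rw)^2=\frac{\|x\|^2\|x'\|^2-\langle x,x'\rangle^2}{\|w\|^2}.
\]
The inequality of arithmetic and geometric means gives $\|w\|^2\ge2t(1-t)\big(\|x\|\|x'\|+\langle x,x'\rangle\big)$. Factoring the numerator, we get
\[
\operatorname{dist}(x'-x,\mathbb Rw)^2\le\frac{\Phi(x,x')}{2t(1-t)}
=\frac{\rho_n^\pi(s)\rho_n^{\pi'}(s)\Phi(\pi_s,\pi'_s)}{2t(1-t)} .
\]
Insert this in \eqref{eq:derivative} and apply the Cauchy--Schwarz inequality over $s$, using $\sum_s\|B_s^{(t)}\|^2\le b^2$. Since $\int_0^1(2t(1-t))^{-1/2}\,\mathrm dt=2.221\ldots<9/4$, integration proves the first inequality in \eqref{eq:compare}. The second follows from $\Phi\le1$ and $\sum_s\rho_n^\pi(s)\rho_n^{\pi'}(s)\le H^2$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
In this appendix and in Appendix \ref{app:time}, the actions are $\pm1$. We write
\[
x_s=\pi(1|s)-\pi(-1|s),\qquad\Delta_n(s)=A_n^\pi(s,1)-A_n^\pi(s,-1).
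\]
By \eqref{eq:centered}, the two entries of a row of $\bB_n^\pi$ have a nonpositive product. The norm of the row is thus at most the absolute difference of its entries:
\begin{equation}\label{eq:row}
\|\bB_n^\pi(s,\cdot)\|\le\Big|\sum_mq_m\frac{\rho_m^\pi(s)}{\rho_n^\pi(s)}\Delta_m(s)-\Delta_n(s)\Big| .
\end{equation}

\begin{proof}
\emph{Construction.} Put $r=b/(3\sqrt D)$ and $\zeta=1/\sqrt k$. Layer $0$ consists of the initial state $o$. For $1\le i\le D$, layer $i$ consists of the states $(i,j)$ with $j\in[k]=\{1,\dots,k\}$. Layer $D+1$ consists of two terminal states $\omega_1$ and $\omega_{-1}$. The rewards are $\mathcal R(o,a)=a$ and $\mathcal R(\omega_y,a)=ry$, and zero elsewhere. To \emph{scatter} means to move to a uniformly random state of the next layer.

There is one agent for each $n=(\bj,\sigma,y)\in[k]^D\times\{\pm1\}^D\times\{\pm1\}$. Its \emph{key states} are $s_i=(i,j_i)$ for $1\le i\le D$, and we set $s_{D+1}=\omega_y$. Its dynamics are as follows.
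\begin{itemize}
\item From $o$, either action leads to $s_1$ with probability $1/2$ and scatters otherwise.
\item From a key state $s_i$, action $\sigma_i$ leads to $s_{i+1}$ with probability $1/2$ and scatters otherwise.
\item Every other state-action pair in layers $1,\dots,D$ scatters.
\item The terminal states lead to $o$.
\end{itemize}
Every trajectory consists of cycles of length $D+2$. In each cycle, each state of layers $1,\dots,D$ is visited with probability at least $1/(2k)$, and each terminal state with probability at least $1/4$. Thus all visitation frequencies are positive.

For a hidden array $v\in\{\pm1\}^{D\times k}$, the weights are
\[
q^v_{(\bj,\sigma,y)}=\frac{1+\zeta\,y\,\chi_v(\bj,\sigma)}{2(2k)^D},\qquad
\chi_v(\bj,\sigma)=\prod_{i=1}^D\sigma_iv_{i,j_i}.
\]

\emph{The level.} Fix $\pi$ and a state $s$ in layers $1,\dots,D$. The time of the next return to $o$ does not depend on the actions. The action at $s$ therefore affects the return only through the terminal reward of the current cycle, whose conditional mean lies between $0$ and $ry$. It follows that $|\Delta_m(s)|\le r$, and that $\Delta_m(s)=0$ unless $s$ is a key state of $m$.

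Reversing the label $y$ of agent $m$ negates $\Delta_m(s)$ and preserves $\rho_m^\pi(s)$. Pairing the two labels gives
\[
\Big|\sum_mq_m^v\frac{\rho_m^\pi(s)}{\rho_n^\pi(s)}\Delta_m(s)\Big|
=\zeta\,\Big|\mathbb E_{\bj,\sigma}\Big[\chi_v(\bj,\sigma)\frac{\rho^\pi_{(\bj,\sigma,1)}(s)}{\rho_n^\pi(s)}\Delta_{(\bj,\sigma,1)}(s)\Big]\Big|
\le\zeta\cdot\frac1k\cdot2k\cdot r=2\zeta r .
\]
Here $\bj$ and $\sigma$ are uniform, $s$ is a key state with probability $1/k$, and the ratio of visitation frequencies is at most $2k$.

At the terminal states all advantages vanish. At $o$, all agents have the same visitation frequency and the same advantage $a-x_o$. These three rows of $\bB_n^\pi$ are therefore zero. By \eqref{eq:row} and the triangle inequality,
\[
\|\bB_n^\pi\|_F\le2\zeta r\sqrt{Dk}+r\sqrt D=b .
\]
The row of $A_n^\pi$ at $o$ has norm at least $\sqrt2>b$, which proves \eqref{eq:learn}.

\emph{The global return.} For agent $(\bj,\sigma,y)$, let $w_i$ be the probability of visiting $s_i$ in a cycle. Let $h_i=(1+\sigma_ix_{s_i})/2$ be the probability of playing $\sigma_i$ there. Then
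\[
w_1=\frac12+\frac1{2k},\qquad w_{i+1}=\frac1k+\frac{k-1}{2k}\,w_ih_i\quad(1\le i<D),\qquad
\eta_n(\pi)=\frac{x_o+\gamma^{D+1}ry\,w_Dh_D/2}{1-\gamma^{D+2}} .
\]
The quantity $w_Dh_D/2$ is multilinear in $\sigma$. Its coefficient of $\prod_i\sigma_i$ is $\kappa\prod_ix_{s_i}$, where
\[
\kappa=\frac{w_1}{2}\Big(\frac{k-1}{2k}\Big)^{D-1}2^{-D}\ge8^{-D}.
\]
Averaging over $y$ and $\sigma$ with the weights $q^v$ retains only this coefficient. Averaging over $\bj$ then gives
\[
\eta(\pi)=\frac{x_o}{1-\gamma^{D+2}}+W\prod_{i=1}^D\theta_i,\qquad
\theta_i=\frac1k\sum_{j=1}^kv_{i,j}\,x_{(i,j)},\qquad
W=\frac{\gamma^{D+1}r\zeta\kappa}{1-\gamma^{D+2}} .
\]
The maximum is attained at $x_o=1$ and $x_{(i,j)}=v_{i,j}$. We have $\gamma\ge\frac12$, $1-\gamma^{D+2}\le(D+2)/H$ and $(D+2)\sqrt D\le2^{D+1}$. Consequently,
\begin{equation}\label{eq:gap}
|\theta_1|\le\frac12\quad\Longrightarrow\quad
\eta^*-\eta(\pi)\ge\frac W2\ge\frac{bH}{12(D+2)\sqrt D\,16^D\sqrt k}>\frac{bH}{32^{D+1}\sqrt k}.
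\end{equation}

\emph{The averages.} For a request $\phi$, let $\bar\phi$ be its average under uniform weights. Its true average is $\bar\phi+\zeta X_\phi(v)$, where
\[
X_\phi(v)=k^{-D}\sum_{\bj}c(\bj)\prod_iv_{i,j_i},\qquad
c(\bj)=\mathbb E_{\sigma,y}\Big[\phi(\cM_{(\bj,\sigma,y)})\,y\prod_i\sigma_i\Big]\in[-1,1].
\]
We answer $\bar\phi$ whenever this is admissible, and give the true average otherwise.

For uniform $v$, the monomials in $X_\phi$ are orthonormal, so $\|X_\phi\|_{L^2}\le k^{-D/2}$. The hypercontractive inequality \cite[Theorem 9.21]{odonnell} states that $\|X\|_{L^p}\le(p-1)^{D/2}\|X\|_{L^2}$ for real $p\ge2$ and every polynomial $X$ of degree at most $D$ in independent uniform signs. By \eqref{eq:budget}, $p\ge3$. With $\tau'=\min\{1,\tau\sqrt k\}$, Markov's inequality gives
\begin{equation}\label{eq:tail}
\Pr_v\big(\zeta|X_\phi(v)|>\tau\big)\le\Big(\frac{(p/k)^{D/2}}{\tau'}\Big)^p=8^{-Dp/2}\le e^{-p}.
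\end{equation}
For any fixed policy, Hoeffding's inequality gives
\begin{equation}\label{eq:tail2}
\Pr_v\big(|\theta_1|>\tfrac12\big)\le2e^{-k/8}\le2e^{-p}.
\end{equation}

\emph{The sampled agents.} Fix the random seed of the algorithm, and draw the sequence $\mathbf n$ of $K$ agents in advance. The \emph{reference run} is the run on $\mathbf n$ in which every request $\phi$ is answered by $\bar\phi$. If the algorithm is undefined on such a transcript, it stops and outputs a fixed policy. Given $\mathbf n$, the reference run does not depend on $v$.

Let $\mathcal E$ be the set of pairs $(v,\mathbf n)$ for which some request of the reference run has $\zeta|X_\phi(v)|>\tau$, or its output has $|\theta_1|>1/2$. Outside $\mathcal E$, the actual run coincides with the reference run, by induction on the requests, and its output satisfies \eqref{eq:gap}.

Let $\mathbb P_0$ and $\mathbb P_1$ be two laws of $(v,\mathbf n)$, with $v$ uniform under both. Given $v$, the agents are independent, and they have the uniform law under $\mathbb P_0$ and the law $q^v$ under $\mathbb P_1$. By \eqref{eq:tail} and \eqref{eq:tail2}, $\mathbb P_0(\mathcal E)\le(T+2)e^{-p}$. The $\chi^2$-divergence of $q^v$ from the uniform law is $\zeta^2$, so $D_{KL}(\mathbb P_1\|\mathbb P_0)\le K/k$. The data processing inequality for the indicator of $\mathcal E$ gives
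\[
D_{KL}(\mathbb P_1\|\mathbb P_0)\ge\mathbb P_1(\mathcal E)\big(p-\ln(T+2)\big)-\ln2 .
\]
Together with \eqref{eq:budget}, this yields
\[
\mathbb P_1(\mathcal E)\le\frac{K/k+\ln2}{4K/k+3}\le\frac14 .
\]
The bound holds for every seed. Averaging over seeds shows that for some $v$, the output satisfies \eqref{eq:gap} with probability at least $3/4$.
\end{proof}

\section{Proof of Corollary \ref{cor:lower}}\label{app:corlower}
\begin{proof}
Take $k=\lfloor\lambda^2/32^{2D+2}\rfloor$. The error in Theorem \ref{thm:lower} then exceeds $bH/\lambda$, so a successful algorithm must violate \eqref{eq:budget}. Thus $K>k(p-3)/8$ or $\ln(T+2)>(p-3)/2$.

For part 1, take $D=1$. Then $k=\Theta(\lambda^2)$ and $\tau\sqrt k=\Theta(1)$, so $p=\Theta(\lambda^2)$. For part 2, take $D=\lceil\sqrt{\ln\lambda}\rceil$. Then $k=\lambda^{2-o(1)}$ and $p\ge\frac k8\lambda^{-2C/D}=\lambda^{2-o(1)}$. In both cases $k\ge2$ and $Dk+3\le\lambda^2$ for large $\lambda$.
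\end{proof}

\section{Proof of Theorem \ref{thm:time}}\label{app:time}
\begin{proof}
\emph{From formulas to cuts.} We recall the textbook reduction through not-all-equal constraints \cite{papadimitriou} in order to track its size. Repeat literals so that each of the $m_0$ clauses has exactly three. Introduce one variable $\alpha$, and one variable $\beta_j$ for each clause $j$. Replace the clause $(l_1\vee l_2\vee l_3)$ by the triples $(l_1,l_2,\beta_j)$ and $(\bar\beta_j,l_3,\alpha)$. A triple is satisfied if its values are not all equal. By symmetry, we may take $\alpha$ to be false. The best choice of $\beta_j$ then satisfies both triples if the clause is true, and exactly one if it is false.

Form a multigraph $(V,E)$ whose vertices are the two literals of each variable that occurs. Add a triangle for each triple, allowing loops. For each occurrence of a variable in a triple, add two parallel edges between its literals. Then $|E|=18m_0$ and no vertex is isolated.

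A triangle contributes $0$ or $2$ to a cut. If the two literals of a variable lie on the same side, moving one of them gains two edges per occurrence and loses at most two per occurrence. Some maximum cut therefore separates all complementary literals. It follows that
\[
\operatorname{maxcut}=12m_0+2(m_0+\mathrm{OPT}),
\]
where $\mathrm{OPT}$ is the largest number of simultaneously satisfiable clauses. In the two cases of Gap-ETH, this equals $16m_0$ or is less than $(16-2\xi)m_0$, respectively.

\emph{From cuts to two agents.} Label the endpoints of each edge $e$ as $e(1)$ and $e(-1)$. The states form four layers: $\{o\}$, $E$, $V$ and $\{\omega_1,\omega_{-1}\}$. The initial state and rewards are those of Appendix \ref{app:lower}, now with $r=1/(4\lceil\sqrt{|E|}\rceil)$. The two agents $y=\pm1$ have the following dynamics.
\begin{itemize}
\item From $o$, either action leads to a uniformly random edge.
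\item From an edge $e$, action $a$ leads to $e(ay)$ with probability $3/4$ and to $e(-ay)$ otherwise.
\item From a vertex, action $a$ leads to $\omega_{ay}$ with probability $3/4$ and to $\omega_{-ay}$ otherwise.
\item The terminal states lead to $o$.
\end{itemize}

All visitation frequencies are positive. On $E\cup V$, those of the two agents are within a factor $3$ of each other. Given a state in $E\cup V$ and an action, the mean terminal reward of the current cycle lies in $[-r/2,r/2]$, so $|\Delta_y(s)|\le r$. By \eqref{eq:row}, each of these at most $3|E|$ rows of $\bB_y^\pi$ has norm at most $\frac12(3r+r)=2r$. The other three rows vanish as before. Hence $\|\bB_y^\pi\|_F\le2r\sqrt{3|E|}\le1$, and the row of $A_y^\pi$ at $o$ again gives \eqref{eq:learn}.

The mean terminal reward of agent $y$ in a cycle is
\[
\frac{ry}{2|E|}\sum_{e\in E}\Big[\frac{x_{e(1)}+x_{e(-1)}}2+\frac{yx_e}4\big(x_{e(1)}-x_{e(-1)}\big)\Big].
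\]
The first term cancels when we average over $y$, so
\[
\eta(\pi)=\frac{x_o}{1-\gamma^4}+\frac{\gamma^3r}{4|E|(1-\gamma^4)}F(\pi),\qquad
F(\pi)=\frac12\sum_{e\in E}x_e\big(x_{e(1)}-x_{e(-1)}\big).
\]
The function $F$ is multilinear in $x$, so it is maximized at a sign vector. For fixed signs of the vertices, the best signs of the edges make $F$ equal to the number of cut edges. Thus $\max F=\operatorname{maxcut}$.

Since $\gamma^3/(1-\gamma^4)\ge H/32$, a $\lambda$-accurate policy satisfies
\[
\operatorname{maxcut}-\frac{128|E|}{r\lambda}\le F(\pi)\le\operatorname{maxcut}.
\]
For $\lambda=\lceil2304/(r\xi)\rceil$, the loss is at most $\xi m_0$, and the value $F(\pi)$ distinguishes the two cases. The federation has polynomial description length, and $\lambda^2=O(m_0)=O(n_0)$. A sufficiently small $c$ would therefore contradict Gap-ETH.
\end{proof}

\section{Proof of Lemma \ref{lem:anchor}}\label{app:anchor}
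We first treat a single state.

\begin{lem}\label{lem:net}
For every integer $\ell\ge1$, we have $|Y_\ell|\le e^{2\ell}$. For every distribution $x$ on $\cA$, some $y\in Y_\ell$ satisfies $\Phi(x,z(\ell,y))\le1/\ell$.
\end{lem}
\begin{proof}
Put $L=\ell^2/|\cA|$. By Vandermonde's identity,
\[
|Y_\ell|=\binom{|\cA|+\lfloor L\rfloor}{\lfloor L\rfloor}
=\sum_i\binom{|\cA|}{i}\binom{\lfloor L\rfloor}{i}
\le\sum_i\frac{\ell^{2i}}{(i!)^2}\le e^{2\ell}.
\]
Given $x$, round $Lx$ down coordinatewise to obtain $y\in Y_\ell$. The remainder $g=Lx-y$ has entries in $[0,1)$, so $\|g\|^2\le\|g\|_1\le L$. Let $w=y+\ell u$. Since $\|\ell u\|^2=L$ and $\langle u,g\rangle\ge0$,
\[
\Phi(Lx,w)\le\tfrac12\|w-Lx\|^2=\tfrac12\|\ell u-g\|^2\le L .
\]
By homogeneity, $\Phi(x,z(\ell,y))=\Phi(Lx,w)/(L\|w\|_1)\le1/\|w\|_1\le1/\ell$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:anchor}]
Put $k_s=k\rho_n^\pi(s)/H$, so that $\sum_sk_s=k$. The constraint at state $s$ is $k_s\Phi(\pi_s,z_s)\le1$. If $k_s\le1$, it always holds, because $\Phi\le1$. Otherwise take $\ell=\lceil k_s\rceil\le\min\{2k_s,\lceil k\rceil\}$. This value of $\ell$, together with the vector $y$ that Lemma \ref{lem:net} provides for $\pi_s$, is drawn with probability at least
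\[
2^{-\ell}e^{-2\ell}\ge e^{-3\ell}\ge e^{-6k_s},
\]
and the constraint then holds. Multiplying over the independent states gives $e^{-6k}$.
\end{proof}

\section{Proofs of Theorem \ref{thm:upper} and Corollary \ref{cor:upper}}\label{app:upper}
\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\varepsilon=9bH/(4\sqrt k)$, $\varepsilon'=\max_i|\hat G_i-G_i|$ and $S_i=\eta_n(\pi^i)+f(z^i)$. By \eqref{eq:flat}, $\eta(\pi^i)\ge S_i-\varepsilon$ for every $i$.

Fix an optimal policy $\pi^*$. By Lemma \ref{lem:anchor}, with probability at least $1-\exp(-Me^{-6k})$ there is an index $j$ with $\pi^*\in\mathcal C(z^j)$. For this index, $\eta_n(\pi^j)\ge\eta_n(\pi^*)$, and \eqref{eq:flat} gives $S_j\ge\eta^*-\varepsilon$.

The score of each index $i$ is within $\varepsilon'$ of $S_i-\eta(\pi^0)$. The selected index therefore has $S_i\ge S_j-2\varepsilon'$. Combining the three inequalities gives $\eta(\hat\pi)\ge\eta^*-2\varepsilon-2\varepsilon'$.
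\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:upper}]
Take $k=81\lambda^2$ and $M=\lceil3e^{6k}\rceil$, and let the first sampled agent be the lead agent. Then $\varepsilon=bH/(4\lambda)$, and Theorem \ref{thm:upper} fails with probability at most $e^{-3}<0.05$. It suffices to ensure $\varepsilon'\le bH/(4\lambda)$. Let $G_{i,m}=\eta_m(z^i)-\eta_m(\pi^0)$. Then $G_i=\sum_mq_mG_{i,m}$, and Theorem \ref{thm:compare} applied to agent $m$ gives
\begin{equation}\label{eq:range}
|G_{i,m}-G_i|\le9bH/4 .
\end{equation}

For part 1, request the average of $\phi_i(\cM_m)=2(G_{i,m}-G_{i,n})/(9bH)$, clipped to $[-1,1]$. By \eqref{eq:range}, the clipping affects no agent of the federation. The server knows $G_{i,n}$, so it obtains $G_i$ to within $9bH\tau/2\le bH/(4\lambda)$. This uses $T=M$ averages.

For part 2, draw $K'=\lceil162\lambda^2\ln(40M)\rceil=O(\lambda^4)$ further agents, and let $\hat G_i$ be the sample mean of $G_{i,m}$. Conditionally on the anchors, \eqref{eq:range} and Hoeffding's inequality give
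\[
\Pr\Big(\varepsilon'>\frac{bH}{4\lambda}\Big)\le2M\exp\Big(-\frac{K'}{162\lambda^2}\Big)\le0.05 .
\]

For part 3, the anchors are rational, so each $G_i$ is computed exactly by solving linear systems, and $\varepsilon'=0$. The cone programs need only be solved approximately. In time polynomial in $\lambda$ and the input length, the ellipsoid method \cite{gls} finds a point of $\mathcal D_n$ that satisfies \eqref{eq:socp} with $2H/k$ in place of $H/k$, and whose objective value is at least the original optimum minus $\varepsilon$. The proof of Theorem \ref{thm:upper} then bounds the error by $\sqrt2\,\varepsilon+2\varepsilon<bH/\lambda$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{steimle} L. N. Steimle, D. L. Kaufman, and B. T. Denton, ``Multi-model Markov decision processes,'' \emph{IISE Transactions}, vol. 53, 2021.
\bibitem{fedkl} Z. Xie and S. H. Song, ``FedKL: Tackling data heterogeneity in federated reinforcement learning by penalizing KL divergence,'' arXiv:2204.08125, 2022.
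\bibitem{jin} H. Jin, Y. Peng, W. Yang, S. Wang, and Z. Zhang, ``Federated reinforcement learning with environment heterogeneity,'' in \emph{Proc. AISTATS}, 2022.
\bibitem{wang} H. Wang, S. He, Z. Zhang, F. Miao, and J. Anderson, ``Momentum for the win: Collaborative federated reinforcement learning across heterogeneous environments,'' in \emph{Proc. ICML}, 2024.
\bibitem{selection} Z. Xie and S. Song, ``Client selection for federated policy optimization with environment heterogeneity,'' arXiv:2305.10978.
\bibitem{labbi} S. Labbi, P. Mangold, D. Tiapkin, and E. Moulines, ``On global convergence rates for federated softmax policy gradient under heterogeneous environments,'' in \emph{Proc. AISTATS}, 2026, arXiv:2505.23459.
\bibitem{fpv} V. Feldman, W. Perkins, and S. Vempala, ``On the complexity of random satisfiability problems with planted solutions,'' \emph{SIAM J. Comput.}, vol. 47, 2018.
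\bibitem{dudeja} R. Dudeja and D. Hsu, ``Statistical query lower bounds for tensor PCA,'' \emph{J. Mach. Learn. Res.}, vol. 22, 2021.
\bibitem{alon} N. Alon and A. Naor, ``Approximating the cut-norm via Grothendieck's inequality,'' \emph{SIAM J. Comput.}, vol. 35, 2006.
\bibitem{zhang} J. Zhang, A. Koppel, A. S. Bedi, C. Szepesv\'ari, and M. Wang, ``Variational policy gradient method for reinforcement learning with general utilities,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{barman} S. Barman, ``Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carath\'eodory's theorem,'' in \emph{Proc. STOC}, 2015.
\bibitem{cai} L. Cai, S. M. Chan, and S. O. Chan, ``Random separation: A new method for solving fixed-cardinality optimization problems,'' in \emph{Proc. IWPEC}, 2006.
\bibitem{kakade} S. Kakade and J. Langford, ``Approximately optimal approximate reinforcement learning,'' in \emph{Proc. ICML}, 2002.
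\bibitem{altman} E. Altman, \emph{Constrained Markov Decision Processes}. Chapman \& Hall/CRC, 1999.
\bibitem{kearns} M. Kearns, ``Efficient noise-tolerant learning from statistical queries,'' \emph{J. ACM}, vol. 45, 1998.
\bibitem{gapeth} P. Chalermsook, M. Cygan, G. Kortsarz, B. Laekhanukit, P. Manurangsi, D. Nanongkai, and L. Trevisan, ``From Gap-ETH to FPT-inapproximability: Clique, dominating set, and more,'' in \emph{Proc. FOCS}, 2017, arXiv:1708.04218.
\bibitem{odonnell} R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{papadimitriou} C. H. Papadimitriou, \emph{Computational Complexity}. Addison-Wesley, 1994.
\bibitem{gls} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\end{thebibliography}

\end{document}
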